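# When the Mirror Works Twice: About λ/d Steps Decode Every Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated signature is a standard feature map for sequential data. For a stream with $d$ channels, the signature up to level $k$ has $\lambda$ free coordinates. Generation and compression both require turning these coordinates back into a stream. The Chen–Chow theorem says that this is always possible, and counting parameters shows that it takes at least $\lambda/d$ steps. We ask how many steps suffice for **every** real target.

We prove that the answer is $(1+o(1))\lambda/d$ as $\lambda\to\infty$, uniformly over $d\ge2$ and $k\ge3$. The decoder is exact and continuous. The proof starts from the mirrored initialization that Zhang, Zhang, Hong, Sun and Luo used for narrow neural networks. A direct use of that idea wastes half of the stream. We construct mirrored pieces whose signatures cancel while their Jacobians supply different directions. The result extends to piecewise polynomial paths of any fixed degree.

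## 1 Introduction

Many learning methods replace a time series by its iterated integrals up to a fixed order. These signature features are used in kernel methods [9] and in deep networks [10]. Some applications need the opposite direction. A generative model may output a log-signature that must be converted to a series [8]. A compression scheme may store a signature and later look for a simple signal that has it [11].

In these applications the target is outside our control. A guarantee for some open set of targets is not enough, and the decoded stream has to be real. This leads to two questions.

> **(Q1)** How many steps are needed to realize every level-$k$ signature exactly?
>
> **(Q2)** Can a stream of that length be chosen continuously in the target?

There are three obstacles.

- A Jacobian of full rank shows only that an open set of targets is reached.
- The usual way to pass from an open set to all targets doubles the length.
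- Steps do not commute, so their contributions to the Jacobian cannot be studied one at a time.

Our contributions are as follows.

- **An asymptotically optimal decoder.** A continuous map sends every signature to a real stream with that signature and $(1+o(1))\lambda/d$ steps (Theorem 1). This covers fixed $d$, fixed $k\ge3$, and every joint limit. For example, all level-three signatures are realized with $(1/3+o(1))d^2$ steps.
- **Mirroring without doubling.** We give two constructions in which a piece and its mirror image cancel in value but not in derivative.
- **Splines.** With pieces of degree $\Delta$, the optimal number of pieces is $(1+o(1))\lambda/(\Delta d)$ (Theorem 2).

## 2 Background and Related Works

**Realizing a signature.** The Chen–Chow theorem [6, Theorem 7.28] states that every element of the free nilpotent group is the signature of a piecewise linear path. Adding one step at a time, each raising the dimension of the image, gives a full-rank Jacobian within $\lambda$ steps. This argument goes back to Krener [12]; see [4] for signatures. Mirroring then reaches all targets with $2\lambda$ steps.

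Améndola, Friz and Sturmfels [2] study the complex Zariski closure of the set of $m$-step signatures. Their Conjecture 6.10 predicts that, for $k\ge3$, this closure fills the ambient variety at $m=\lceil\lambda/d\rceil$. They distinguish the closure from the real image and leave the inequalities describing the image to future research. Question (Q1) asks when the real image is everything. Even the exact conjectured formula would give only $2\lceil\lambda/d\rceil$ for this question by the known argument.

| Argument | Steps that reach every real target |
|---|---|
| Chen–Chow [6] | finitely many |
| Raising the dimension [12, 4], then mirroring | $2\lambda$ |
| Conjecture 6.10 of [2], then mirroring | $2\lceil\lambda/d\rceil$ |
| **This work** | $(1+o(1))\lambda/d$ |
| Lower bound | $\lambda/d$ |

Other work recovers a path that is known to exist. Pfeffer, Seigal and Sturmfels [3] do this from level three when $m\le d$, and Lyons and Xu [7] use arbitrarily high levels. Signature varieties of splines are studied in [5].

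**Mirrored initialization.** Zhang et al. [1] show that $2n/d$ smooth neurons fit $n$ generic inputs with any labels. They start from a mirrored network with zero output and a full-rank Jacobian. The inverse function theorem gives all small outputs, and scaling gives the rest. We follow this plan. Reversed paths are also classical in control theory, and a similar factor of two appears in the comparison of maximal and generic ranks by Blekherman and Teitler [13].

**Borrowed tools.** Lemma 3 is a form of the stationarity argument for secant varieties of Ådlandsvik [14] and of Blomenhofer and Casarotti [15]. Lemma 7 is due to Stöhr and Vaughan-Lee [17]. We prove both for completeness.

## 3 Challenges for Analyzing Short Streams

Let $V=\mathbb R^d$ and $T_j=V^{\otimes j}$. We write tensor products by juxtaposition and, at level $k$, discard all degrees above $k$. Put
$$L_1=V,\qquad L_{j+1}=[V,L_j],\qquad \mathfrak g=L_1\oplus\dots\oplus L_k,\qquad G=\exp\mathfrak g .$$
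A *stream* is a list of steps $v=(v_1,\dots,v_m)\in V^m$, with length $|v|=m$. Its signature and the image of its Jacobian are
$$S(v)=e^{v_1}\cdots e^{v_m}\in G,\qquad J(v)=\Big\{\tfrac{d}{dt}\Big|_{t=0}S(v+t\xi)\,S(v)^{-1}:\xi\in V^m\Big\}\subset\mathfrak g .$$

The *mirror* of $v$ is $\bar v=(-v_m,\dots,-v_1)$, and $S(\bar v)=S(v)^{-1}$. The dilation $\delta_t$ multiplies $T_j$ by $t^j$, and $S(tv)=\delta_tS(v)$.

The argument of [1] now has a direct analogue. If $J(v)=\mathfrak g$, then $v\bar v$ has signature $1$ and a full-rank Jacobian. Nearby streams cover a neighborhood of $1$, and their dilations cover $G$.

The difficulty is that $J(v\bar v)=J(v)$. The second half cancels the output and adds nothing to the rank. This argument therefore cannot go below $2\lambda/d$.

Nor can we expect the parameter count to be exact for all targets. For $d=2$ and $k=3$ we have $\lceil\lambda/d\rceil=3$. A three-step stream whose log-signature vanishes in degrees one and two is a triangle of zero area, so its signature is $1$. Hence $e^x$ needs at least four steps for every nonzero $x\in L_3$.

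We need a stream with trivial signature in which almost every step contributes $d$ new directions.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

Write $\ell_j=\dim L_j$ and $\lambda=\lambda_k=\ell_1+\dots+\ell_k$. Witt's formula $\sum_{i\mid j}i\ell_i=d^j$ [16] gives
$$(1-2d^{-j/2})\,d^j/j\le\ell_j\le d^j/j. \tag{1}$$

**Definition 1 (Decoder).** An $m$-step decoder is a continuous map $\mathrm{Dec}:G\to V^m$ with $S(\mathrm{Dec}(g))=g$ for all $g\in G$. Let $M(d,k)$ be the least $m$ for which one exists.

Shorter streams can be padded with zero steps. If $dm<\lambda$, then $S(V^m)$ has measure zero in $G$. Thus $\lambda/d$ steps are necessary, with or without continuity.

**Theorem 1.** *For every $\epsilon>0$, all but finitely many pairs $(d,k)$ with $d\ge2$ and $k\ge3$ satisfy*
$$\lambda/d\le M(d,k)\le(1+\epsilon)\,\lambda/d .$$

**Remark 1.** A stream of any length can therefore be replaced by one with $(1+o(1))\lambda/d$ steps, without changing the output of any model built on its level-$k$ signature. The leading constant is optimal.

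**Remark 2.** The condition $k\ge3$ is necessary. For $k=2$ we have $\lambda/d=(d+1)/2$. If $x\in L_2$ has maximal matrix rank, the steps of a stream with signature $e^x$ sum to zero and span at least $d-1$ dimensions. There are at least $d$ of them.

Theorem 1 follows from the three propositions below, as shown in Appendix E.

### 4.2 Analysis for Many Channels

**Proposition 1.** *For fixed $k\ge3$, $M(d,k)=(1+o(1))\lambda/d$ as $d\to\infty$.*

*Proof sketch.* Attach copies of one tiny polygon at the ends of several short excursions. To leading order, their effects add. Choose the excursions so that their signatures satisfy a single linear relation with nonzero coefficients. Scale each copy according to its coefficient, and mirror it when the coefficient is negative. The total vanishes, yet only one copy is redundant. Lemma 3 shows that such groups of polygons fill $L_k$ with negligible overlap. See Appendix B.

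### 4.3 Analysis for High Levels

**Definition 2 (Block).** A $(B,N,q)$-block is a $B$-step stream whose Jacobian at level $q$ has rank at least $N$.

Always $N\le dB$. The next result turns a rank statement at a low level into a decoder at a high level.

**Proposition 2.** *There are absolute constants $C$ and $k_0$ such that the following holds for $d\ge2$ and $k\ge k_0$. If a $(B,N,q)$-block satisfies $B\ge k^5$ and $qd^q\le k^{1/4}N$, then*
$$M(d,k)\le(1+Ck^{-1/4})\,\frac BN\,\lambda_k .$$

*Proof sketch.* Alternate the block with its mirror. Between the copies, insert short *markers* whose log-signatures have degree above $k/2$. Each copy sees a different marker, so forward and mirrored copies supply different directions. The markers commute. Their total effect is therefore linear, and one extra pair of blocks cancels it. See Appendix C.

**Proposition 3.** *For fixed $d\ge2$, $M(d,k)=(1+o(1))\lambda/d$ as $k\to\infty$.*

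*Proof sketch.* A polygonal line inscribed in a parabola gives a small block with $N=dB$. We enlarge it twice, keeping $N/(dB)\to1$, until Proposition 2 applies. See Appendix D.

### 4.4 Discussion: Extension to Splines

Replace each step by a polynomial piece of degree at most $\Delta$, with consecutive pieces joined continuously. A piece has $\Delta d$ parameters. Let $M_\Delta(d,k)$ be the least number of pieces in a decoder.

**Theorem 2.** *Fix $\Delta\ge1$ and $\epsilon>0$. All but finitely many pairs $(d,k)$ with $d\ge2$ and $k\ge3$ satisfy*
$$\lambda/(\Delta d)\le M_\Delta(d,k)\le(1+\epsilon)\,\lambda/(\Delta d).$$

The proof is in Appendix F.

## 5 Conclusion

Decoding every truncated signature, exactly and continuously, takes asymptotically no more parameters than the signature has coordinates. The factor of two introduced by mirroring can be removed.

Several questions remain. We have not determined the exact value of $M(d,k)$. Our construction uses very different scales and gives no useful condition number, so we make no claim about numerical performance. Finally, mirroring reverses every channel, and the result does not cover streams that must have an increasing time channel.

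# Appendix

**Organization.** Appendix A collects the common tools. Appendices B, C and D prove Propositions 1, 2 and 3. Appendices E and F prove Theorems 1 and 2.

## A Notation and Common Tools

"Generic" means outside a proper algebraic subset. Tensors act on $\mathfrak g$ by
$$(u_1\cdots u_j)\cdot x=[u_1,[\dots,[u_j,x]\dots]] .$$
A Lie element acts by its bracket, and $g\in G$ acts by $g\cdot x=gxg^{-1}$. Also $T_j\cdot L_n=L_{n+j}$. The product rule gives
$$J(vw)=J(v)+S(v)\cdot J(w),\qquad J(\bar v)=S(v)^{-1}\cdot J(v),\qquad J(tv)=\delta_tJ(v)\quad(t\ne0). \tag{2}$$
A single zero step has $J=V$.

We say that subspaces $J_\sigma$ *contain $E$ in the limit* if every vector of $E$ is a limit of vectors of $J_\sigma$ as $\sigma\to0$. Then $\dim J_\sigma\ge\dim E$ for small $\sigma$.

Let $\beta$ be a $(B,N,q)$-block, viewed at any level $k\ge q$. For $j\le q$, take the degree-$j$ parts of those elements of $J(\beta)$ that vanish below degree $j$. The dimensions of these spaces sum to the rank at level $q$. By (2), $J(\sigma\beta)$ contains all of them in the limit. We may therefore fix a *leading space*
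$$E=E_1\oplus\dots\oplus E_q,\qquad E_j\subset L_j,\qquad\dim E=N,$$
that $J(\sigma\beta)$ contains in the limit. Since $S(\sigma\beta)\to1$, the same holds for $J(\sigma\bar\beta)$.

The first lemma is the argument of [1], in a form that tolerates approximation.

**Lemma 1 (Invert and scale).** *Let $z\mapsto\gamma_\nu(z)\in V^m$ be smooth maps and let $c_\nu\ne0$. Suppose that $\Psi_\nu=c_\nu\log S(\gamma_\nu)$ converges in $C^1$ near $z=0$ to a map $\Psi$. If $\Psi(0)=0$ and $D\Psi(0)$ is onto $\mathfrak g$, then $M(d,k)\le m$.*

*Proof.* Restrict to a subspace and choose coordinates so that $D\Psi(0)=I$. For a small $a>0$ and a large $\nu$, we have $\|D\Psi_\nu-I\|\le1/2$ on the ball $|z|\le a$, and $|\Psi_\nu(0)|\le a/4$.

For $|x|\le a/4$, the map $z\mapsto z-\Psi_\nu(z)+x$ is a contraction of this ball. Its fixed point depends continuously on $x$. Hence $\log S$ has a continuous right inverse $f$ on a neighborhood of $0\in\mathfrak g$.

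Put $\|x\|=\max_j|x_j|^{1/j}$, and choose $c>0$ so that this neighborhood contains $\{\|x\|\le c\}$. Define
$$\mathrm{Dec}(e^x)=t\,f(\delta_{1/t}x)\quad\text{with }t=\|x\|/c,\qquad \mathrm{Dec}(1)=0 .$$
This is a right inverse of $S$. It is continuous at $1$ because $f$ is bounded on $\{\|x\|=c\}$. ∎

**Lemma 2 (Spanning).**

(a) *For a subspace $X\subset V$, the level-$j$ signatures of $j$-step streams in $X$ span $\bigoplus_{i=0}^jX^{\otimes i}$.*

(b) *For $n\le k$ there is a stream $\omega_n$ with at most $4nd^{n-1}$ steps such that $S(\omega_n)=1$ and $J(\omega_n)+L_{>n}=\mathfrak g$. In particular, $M(d,n)\le4nd^{n-1}$.*

*Proof.* The coefficient of $t_1\cdots t_i$ in $e^{t_1u_1}\cdots e^{t_iu_i}$ is $u_1\cdots u_i$. This proves (a).

For (b), choose at most $2d^{n-1}$ streams $b$ of length $n-1$ whose level-$(n-1)$ signatures form a basis of $T_{\le n-1}$. Concatenate the streams $b\,(0)\,\bar b$. By (2), the Jacobian image contains every $S(b)\cdot V$, and these spaces together project onto $L_{\le n}$. The last claim is Lemma 1 at level $n$. ∎

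**Lemma 3 (Generic sums).** *Let $E_\theta$ be the image of a linear map $\mathbb R^N\to\mathcal A$ that depends polynomially on a real vector $\theta$, where $\dim\mathcal A<\infty$. For a subspace $W$, put $h(W)=\max_\theta\dim\big((E_\theta+W)/W\big)$.*

*For every integer $s_0\ge0$, there are an integer $s\in(s_0,s_0+N+1]$, parameters $\theta_1,\dots,\theta_s$, and a subspace $W$ such that*
$$W\subset E_{\theta_1}+\dots+E_{\theta_s},\qquad s\,h(W)\le\dim(\mathcal A/W).$$
*Moreover, $W$ is preserved by every invertible linear map that permutes the family $\{E_\theta\}$.*

*Proof.* For a $t$-tuple $\Theta$ of parameters, let $\Sigma(\Theta)$ be the sum of the corresponding spaces. Let $\kappa_t$ be the generic dimension of $E_\theta\cap\Sigma(\Theta)$. This sequence is nondecreasing and lies in $[0,N]$. So $\kappa_t=\kappa_{t+1}$ for some $t\in[s_0,s_0+N]$.

Let $W$ be the intersection of all those sums of $t$ members that have the maximal dimension. It has the stated invariance.

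Suppose that $\Theta$ and $\Theta'$ differ in one entry and that all parameters are generic. Both $E_\theta\cap\Sigma(\Theta)$ and $E_\theta\cap\Sigma(\Theta')$ lie in the intersection of $E_\theta$ with the sum of all $t+1$ spaces. The three intersections have equal dimension, so they coincide. Changing one entry at a time gives
$$E_\theta\cap\Sigma(\Theta)=E_\theta\cap\Sigma(\Theta')\qquad\text{for generic }(\theta,\Theta,\Theta').$$
The space $\Sigma(\Theta')$ varies continuously where its dimension is maximal. Hence $E_\theta\cap\Sigma(\Theta)\subset W$ for generic $(\theta,\Theta)$.

Take $s=t+1$ generic members. Any $t$ of them have a sum that contains $W$, and the remaining member meets this sum inside $W$. Their images in $\mathcal A/W$ are therefore independent, and each has dimension $h(W)$. ∎

## B Proof of Proposition 1

Fix an even integer $B\ge k$, and let $d>2B$.

**Step 1: covering the top degree.** For $\theta=(x_1,\dots,x_B,w_1,\dots,w_B)\in V^{2B}$, let $X$ and $Y$ be the spans of the $x_i$ and of the $w_i$. Put
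$$E_\theta=X^{\otimes(k-2)}\cdot[Y,V]\subset L_k .$$
Apply Lemma 3 with $N=B^{k-1}d$ and
$$s_0=\Big\lceil\frac{d^k/k!+k^2d^{k-1}}{h_0}\Big\rceil,\qquad h_0=\binom B{k-2}\frac{B(d-2B)}{k-1}.$$
The resulting $W$ is $GL(V)$-invariant. We claim that $Q=L_k/W$ is zero.

The space $Q$ splits into weight spaces according to how often each basis vector $e_i$ occurs. For a $k$-set $I\subset\{1,\dots,d\}$, let $Q_I$ be the weight space in which each letter of $I$ occurs once. All $Q_I$ have the same dimension $\mu$.

Suppose $Q\ne0$. The brackets $(u_1\cdots u_{k-1})\cdot u_k$ of linearly independent vectors span $L_k$ and form one $GL(V)$-orbit. Hence $\mu\ge1$. At most $k^2d^{k-1}$ words repeat a letter, so
$$\dim Q\le\mu\,(d^k/k!+k^2d^{k-1}).$$

Now take $x_i=e_i$ and $w_i=e_{B+i}$. Let $I$ consist of $k-2$ letters from $X$, a letter $a$ from $Y$, and a letter $c>2B$. The ideal generated by $e_c$ is $T(V)\cdot e_c$. So $Q_I$ is spanned by the images of the $k-1$ spaces
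$$H_{a'}=\operatorname{span}\{u\cdot[e_{a'},e_c]:u\text{ an ordering of }I\setminus\{a',c\}\},\qquad a'\in I\setminus\{c\}.$$
By permutation symmetry these images have equal dimension, which is at least $\mu/(k-1)$. Also $H_a\subset E_\theta$. Summing over $I$ gives $h(W)\ge\mu h_0$.

Then $s\,h(W)>\dim Q$, contradicting Lemma 3. We conclude that
$$E_{\theta_1}+\dots+E_{\theta_s}=L_k,\qquad s\le s_0+B^{k-1}d+1. \tag{3}$$

**Step 2: polygons that cancel.** For $w\in V^B$, consider the closed stream
$$\beta(w)=(w_1,\;w_2-w_1,\;\dots,\;w_B-w_{B-1},\;-w_B).$$
Its signature satisfies
$$S(\sigma\beta(w))=1+\sigma^2\alpha(w)+O(\sigma^3),\qquad\alpha(w)=\tfrac12\sum_{i<B}[w_i,w_{i+1}].$$
Moving $w_i$ in direction $u$ changes $\alpha$ at rate $\frac12[w_{i-1}-w_{i+1},u]$, where $w_0=w_{B+1}=0$. Since $B$ is even, the vectors $w_{i-1}-w_{i+1}$ span $Y$. Thus $D\alpha(w)$ has image $[Y,V]$.

Fix one parameter $\theta$ from (3). Let $U=\bigoplus_{i=0}^{k-2}X^{\otimes i}$, whose dimension $P$ is at most $B^{k-1}/(B-1)$. Choose generic streams $b_0,\dots,b_P$ of length $k-2$ in $X$. By Lemma 2(a), any $P$ of their level-$(k-2)$ signatures form a basis of $U$. So there is a relation
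$$\sum_{p=0}^Pc_pS(b_p)\in T_{>k-2},\qquad\text{with every }c_p\ne0. \tag{4}$$

For each $p$, follow $b_p$, then $\sigma|c_p|^{1/2}\beta(w+z_p)$, then $\bar b_p$. Mirror the polygon when $c_p<0$. The concatenation of these streams has signature
$$1+\sigma^2\sum_pc_p\,S(b_p)\cdot\alpha(w+z_p)+O(\sigma^3).$$
By (4), the coefficient of $\sigma^2$ vanishes at $z=0$. Its derivative in $z$ there has image $U\cdot[Y,V]\supset E_\theta$.

**Step 3: inversion.** Concatenate these streams over $\theta_1,\dots,\theta_s$. Append $\omega_{k-1}$, with the middle step of each $b\,(0)\,\bar b$ replaced by $\sigma^2u_b$ for a new variable $u_b\in V$.

Then $\sigma^{-2}\log S$ is polynomial in $\sigma$ and in all the variables. At $\sigma=0$ it vanishes at the origin, and its derivative there is onto $\mathfrak g$ by (3) and the proof of Lemma 2(b). Lemma 1 gives
$$M(d,k)\le s\Big(\frac{B^{k-1}}{B-1}+1\Big)(B+2k)+4kd^{k-2}.$$

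Now let $d\to\infty$. We have $\lambda/d\sim d^{k-1}/k$. The term $B^{k-1}d$ in (3) is negligible because $k\ge3$. Therefore
$$\limsup_{d\to\infty}\frac{d\,M(d,k)}\lambda\le\frac{\big(B^{k-1}/(B-1)+1\big)(B+2k)}{B\,(k-2)!\binom B{k-2}} .$$
The right side tends to $1$ as $B\to\infty$. ∎

## C Proof of Proposition 2

### C.1 Markers and Mirrored Loops

We say that $x\in\mathfrak g$ has *price at most $p$* if some $p$-step stream $\tau(t)$, polynomial in $t$, satisfies $S(\tau(t))=1+tx+O(t^2)$.

**Lemma 4 (Markers).**

(a) *If $x$ has price at most $p$, then $S(b)\cdot x$ has price at most $p+2|b|$. Each homogeneous part of $x$ has price at most $kp$. Scalar multiples have the same price bounds.*

(b) *For $n\le k$, the space $L_n$ has a basis of elements of price at most $2k^2$. Each is congruent modulo $L_{>n}$ to an element of price at most $2n^2$.*

(c) *If $x\in L_i$ has price at most $p$ and $2i>k$, then $e^x$ is a limit of signatures of $p$-step streams.*

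*Proof.* Prices add under sums, by concatenation. Scalar multiplication and dilation do not increase them. The stream $b\,\tau(t)\,\bar b$ gives $S(b)\cdot x$. For $n\le j\le k$, Vandermonde inversion gives a linear combination of $\delta_1x,\dots,\delta_jx$ that equals $x_n$ modulo $L_{>j}$. Taking $j=k$ proves (a).

By Lemma 2(a), the degree-$n$ parts of the elements $S(b)\cdot u$, with $|b|=n-1$ and $u\in V$, span $L_n$. These elements have price at most $2n$. Taking $j=k$ and $j=n$ proves (b).

For (c), we have $S(t^{-1}\tau(t^i))=1+x+O(t^{2i-k})$, and $e^x=1+x$. ∎

An *augmented stream* is a list of steps and frozen factors from $G$. Its signature is their ordered product, with a step $u$ contributing $e^u$. Only the steps are varied in $J$. The concatenation rule in (2) still holds.

**Lemma 5 (Using both halves of the mirror).** *Let $\beta$ be a $B$-step block with leading space $E$. Let $z_1,\dots,z_P\in L_{\ge n}$, where $2n>k$. There is an augmented stream $\Lambda_\sigma$ such that:*

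1. *it has at most $(P+3)B$ steps and at most $4(P+1)$ frozen factors of the form $e^{\pm z_p}$;*
2. *$S(\Lambda_\sigma)=1$ for every $\sigma$;*
3. *$J(\Lambda_\sigma)$ contains $\sum_p[E,z_p]$ in the limit.*

*Proof.* Add a zero element if necessary to make $P$ even, and group the elements in pairs. Put $g=S(\sigma\beta)$. For a pair $(z,z')$, use the list
$$e^{z},\quad\sigma\beta,\quad e^{-z},\quad e^{z'},\quad\sigma\bar\beta,\quad e^{-z'} .$$
Since $L_{\ge n}$ is an abelian ideal, this list has product $\exp\big((g-1)\cdot(z'-z)\big)$. All pairs together have product $\exp((g-1)\cdot w)$, where $w$ is the sum of the differences $z'-z$. Append
$$\sigma\beta,\quad e^{-w},\quad\sigma\bar\beta,\quad e^{w},$$
writing each of $e^{\pm w}$ as $P$ frozen factors. The total product is now $1$, and the counts are as stated.

Let $\sigma\to0$. The products preceding the two blocks of a pair tend to $e^z$ and $e^{z'}$. The product preceding the appended forward block tends to $1$. So $J(\Lambda_\sigma)$ contains $E$ and every $e^{z_p}\cdot E$ in the limit. Finally, $e^{z_p}\cdot x-x=[z_p,x]$ for $x\in E$. ∎

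### C.2 The Construction

Let $E$ be a leading space of the given block. Put
$$\eta=k^{-1/4},\qquad r=\lceil k^{3/4}\rceil,\qquad n=k-r,\qquad\rho=4k^4 .$$
We take $k_0$ large, so that $2n>k$. Since $N\le\lambda_q\le2d^q$, the hypothesis gives $q\le2k^{1/4}$. All estimates below are uniform in $d$.

**Step 1: an associative covering problem.** Let $\mathcal A=T_1\oplus\dots\oplus T_r$ and $D=\dim\mathcal A$. In this step and the next, products are truncated above degree $r$. Let $G_r$ be the level-$r$ group, and put
$$\mathcal Y=\Big\{\sum_{j=0}^rc_jS(b)_j:c\in\mathbb R^{r+1},\ b\in V^r\Big\},$$
where $S(b)_j$ is the degree-$j$ part of $S(b)$.

Apply Lemma 3 to the spaces $aEy$, with $a\in G_r$ and $y\in\mathcal Y$, parametrized by $(\log a,c,b)$. Take $s_0=\lceil D/((1-\eta)N)\rceil$. We obtain
$$W\subset\sum_{i=1}^sa_iEy_i,\qquad s\le\frac D{(1-\eta)N}+N+2,\qquad h(W)\le(1-\eta)N. \tag{5}$$
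Dilations permute the family, so $W$ is graded. Left multiplication by $G_r$ also permutes it. As $G_r$ spans $T_{\le r}$, the space $W$ is a left ideal.

**Step 2: the ideal $W$ contains almost everything.** Put $\phi_j=\dim(T_j/W_j)/d^j$, with $W_0=0$. This sequence is nonincreasing, because $VW_j\subset W_{j+1}$.

Fix $j\le r-q$. For $1\le i\le q$, let $\kappa_i$ be the generic, hence minimal, dimension of the kernel of
$$T_i\to T_{i+j}/W_{i+j},\qquad x\mapsto x\,S(b)_j .$$
Both $E$ and $W$ are graded, so the last inequality in (5) gives $\sum_i\kappa_i\ge\eta N$. As $\sum_{i\le q}d^i\le2d^q$, some $i$ satisfies
$$\frac{\kappa_i}{d^i}\ge\frac{\eta N}{2d^q}\ge\frac q{2\sqrt k}.$$

Choose a complement $F\subset T_i$ of this kernel at one generic $b$. For all generic $b$, the map is injective on $F$, and so $T_iS(b)_j\subset F\,S(b)_j+W$. These tensors $S(b)_j$ span $T_j$. Hence $T_{i+j}=FT_j+W_{i+j}$.

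Since $FW_j\subset W$, it follows that
$$\phi_{j+q}\le\phi_{j+i}\le(1-\kappa_i/d^i)\,\phi_j\le e^{-q/(2\sqrt k)}\phi_j .$$
Iterating gives $\phi_j\le e^{-(j-q)/(2\sqrt k)}$. For $r/2\le j\le r$, this is at most $e^{-k^{1/4}/5}$.

Choose a set $\mathcal C\subset\mathcal Y$ of homogeneous tensors that gives a basis of each $T_j/W_j$ for $0\le j<r$. Then
$$|\mathcal C|\le2d^{r/2}+2d^{r-1}e^{-k^{1/4}/5}\le k^{-5}d^{r-1}.$$
Using $T_{j+1}=VT_j$ and (5), we get
$$\mathcal A=\sum_{i=1}^sa_iEy_i+\sum_{y\in\mathcal C}Vy. \tag{6}$$

**Step 3: a trivial signature with a full-rank Jacobian.** Return to level $k$. Let $x_1,\dots,x_P$ be the basis of $L_n$ from Lemma 4(b), so $P=\ell_n$.

For $y\in\mathcal Y$, the element $y\cdot x_p$ has at most $k$ homogeneous parts. Each has degree at least $n$ and price at most $k(2k^2+2r)\le4k^3$. These parts commute. By Lemma 4(c), each of $e^{\pm y\cdot x_p}$ is a limit of signatures of $\rho$-step streams.

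By Lemma 2(b), each $a_i$ is the level-$r$ signature of a stream $v^{(i)}$ with at most $4rd^{r-1}$ steps. Concatenate the following.

- For each $i$, take $v^{(i)}\Lambda_\sigma\overline{v^{(i)}}$. Here $\Lambda_\sigma$ comes from Lemma 5, with the given block and $z_p=y_i\cdot x_p$.
- For each $y\in\mathcal C$, take the loop of Lemma 5 with the block $(0)$, whose leading space is $V$, and with $z_p=y\cdot x_p$.
- Take $\omega_n$.

Each of these has signature $1$. Tensors of degree above $r$ annihilate $L_{\ge n}$, so the earlier truncations are harmless. In the limit, the Jacobian image contains all the spaces $(a_iEy_i)\cdot x_p$ and $(Vy)\cdot x_p$. By (6), their sum is $\mathcal A\cdot L_n=L_{>n}$.

Together with $J(\omega_n)$, this is all of $\mathfrak g$. Fix a small $\sigma$ for which the Jacobian is onto.

Now replace each frozen factor by $\rho$-step streams whose signatures converge to it. As a function of the original steps, the log-signature converges locally in $C^1$. Lemma 1 yields
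$$M(d,k)\le s\big[(P+3)(B+4\rho)+8rd^{r-1}\big]+|\mathcal C|(P+3)(1+4\rho)+4nd^{n-1}. \tag{7}$$

**Step 4: counting.** By (1) and $k/n=1+O(\eta)$,
$$PD\le\frac1n\sum_{j=1}^rd^{n+j}\le(1+O(\eta))\lambda_k .$$
We have $N(N+2)\le12d^{2q}\le\eta D$, so $s\le(1+O(\eta))D/N$. Also $\rho/B\le4/k$ and $P\ge d^n/(2n)$, so the square bracket in (7) is at most $(1+O(\eta))PB$. The first term of (7) is therefore at most $(1+O(\eta))(B/N)\lambda_k$.

The second term is $O(PD/(kd))$, and the third is $O(k^2d^{-r}\lambda_k/d)$. Both are $O(\eta)\lambda_k/d$. Since $1/d\le B/N$, the proposition follows. ∎

## D Proof of Proposition 3

**Lemma 6 (A first block).** *For every $B\ge1$ there is a $(B,dB,2B+1)$-block.*

*Proof.* Let $\gamma:[0,B]\to V$ interpolate linearly between the points $(i,i^2,0,\dots,0)$. Let $\xi$ be a continuous piecewise linear variation with the same knots and $\xi(0)=0$. Suppose that $\xi$ lies in the kernel of the Jacobian. Level one gives $\xi(B)=0$.

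For $a\ge2$, the signature coordinate of the word $1^ja$ is $\frac1{j!}\int(\gamma^1)^j\,d\gamma^a$. Differentiating and integrating by parts gives
$$\int_0^Bt^{j-1}\big(\xi^1\dot\gamma^a-\xi^a\big)\,dt=0,\qquad1\le j\le2B .$$
The function in parentheses is affine on each of $B$ intervals, so it changes sign at most $2B-1$ times. It is orthogonal to every polynomial of degree at most $2B-1$. Hence it vanishes.

Thus $\xi^a=0$ for $a\ge3$, and $\xi^2=\xi^1\dot\gamma^2$. At each interior knot, $\dot\gamma^2$ jumps while $\xi$ is continuous. So $\xi$ vanishes at every knot, and $\xi=0$. ∎

**Lemma 7 ([17]).** *If $i<j$ and $i\nmid j$, the bracket map $L_i\otimes L_j\to L_{i+j}$ of the free Lie algebra is injective.*

*Proof.* The Shirshov–Witt theorem [16, Chapter 2] says that a graded subalgebra of a free Lie algebra is free on homogeneous generators. Apply it to the untruncated algebra $L_{\ge i}$. Its generators of degree $i$ form a basis $a_1,\dots,a_p$ of $L_i$.

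Suppose $\sum_t[a_t,y_t]=0$, with $y_t\in L_j$ not all zero. Then $\sum_ta_ty_t=\sum_ty_ta_t$ in the free associative algebra on the generators. Since $i\nmid j$, every word in every $y_t$ contains a generator other than the $a$'s.

Among these words, choose one with the longest initial run of $a$'s. It produces a word on the left whose initial run is one longer. No word on the right has such a run, which is a contradiction. ∎

**Lemma 8 (Enlarging a block).** *Let a $(B,N,q)$-block have leading space $E$, and let $n$ be prime. Put $N'=\sum_{j\ge2,\,n\nmid j}\dim E_j$. Then there is a block with parameters*
$$\big((\ell_n+1)(B+4n^2),\ \ell_nN',\ q+n\big).$$

*Proof.* Work at level $q+n$, and call the given block $\beta$. By Lemma 4(b), there are elements $x'_1,\dots,x'_{\ell_n}\in L_{\ge n}$ of price at most $2n^2$ whose degree-$n$ parts form a basis of $L_n$. Let $\tau_p(t)$ be their streams.

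Concatenate $\sigma\beta$ and all the streams $\tau_p(t)\,(\sigma\beta)\,\overline{\tau_p(t)}$. As $\sigma\to0$, the Jacobian image contains $E+\sum_pS(\tau_p(t))\cdot E$ in the limit. As $t\to0$, this space in turn contains $\sum_p[x'_p,E]$ in the limit.

Let $E'$ be the sum of the $E_j$ counted by $N'$. Suppose $\sum_p[x'_p,y_p]=0$, with $y_p\in E'$ not all zero. The lowest-degree part of this equation gives a nonzero kernel element of some map $L_n\otimes L_j\to L_{n+j}$. Neither of $n$ and $j$ divides the other, so this contradicts Lemma 7.

The limit space therefore has dimension at least $\ell_nN'$. Choose $t$ small, and then $\sigma$ small. ∎

*Proof of Proposition 3.* Start with the block of Lemma 6 for $B_1=\lfloor\sqrt{\log k}\rfloor$.

The number of primes in $[B_1^{1/4},B_1^{1/3}]$ tends to infinity. For large $k$, each $j\le2B_1+1$ is divisible by at most four of them. By averaging, one such prime $n_1$ gives $N'=(1-o(1))dB_1$. Since $n_1^2=o(B_1)$, Lemma 8 gives a $(B_2,N_2,q_2)$-block with
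$$N_2=(1-o(1))dB_2,\qquad q_2=O(\sqrt{\log k}).$$
Moreover, $B_2\ge\ell_{n_1}$ grows faster than every power of $\log k$.

Apply Lemma 8 again, with a prime $n_2\in[6\log_2k,13\log_2k]$. Now $n_2>q_2$, so $N'\ge N_2-d$. Also $n_2^2=o(B_2)$. We obtain a $(B_3,N_3,q_3)$-block with
$$N_3=(1-o(1))dB_3,\qquad B_3\ge\ell_{n_2}\ge k^5,\qquad\frac{q_3d^{q_3}}{N_3}\le2n_2q_3d^{q_2}=k^{o(1)} .$$
Proposition 2 applies to this block and proves the claim. ∎

## E Proof of Theorem 1

Put $R(d,k)=d\,M(d,k)/\lambda_k$. At level $q$, the signature map on $M(d,q)$-step streams is onto. By Sard's theorem it has full rank somewhere. So an $(M(d,q),\lambda_q,q)$-block exists.

Take $q=\lceil6\log_2k\rceil$. For $k$ above an absolute constant and every $d\ge2$, (1) gives
$$M(d,q)\ge\frac{2^{q-1}}{2q}\ge k^5,\qquad\frac{qd^q}{\lambda_q}\le2q^2\le k^{1/4},\qquad3\le q\le k/2 .$$
By Proposition 2,
$$R(d,k)\le(1+Ck^{-1/4})\,R(d,q).$$

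Fix a large $K$, and iterate this inequality until the level falls below $K$. The level at least halves each time. Hence, for all $d\ge2$ and $k\ge3$,
$$R(d,k)\le\exp(7CK^{-1/4})\max_{3\le q<K}R(d,q).$$

Choose $K$ so that the first factor is at most $\sqrt{1+\epsilon}$. By Proposition 1, the second factor is at most $\sqrt{1+\epsilon}$ for all $d\ge d_0$, for some $d_0$. For each of the finitely many $d<d_0$, Proposition 3 leaves only finitely many exceptional $k$. ∎

## F Proof of Theorem 2

The lower bound is parameter counting. For the upper bound, read "piece" for "step" throughout. Pieces are closed under scaling and reversal and include the linear steps. The identities (2) still hold.

Lemmas 1–5, 7 and 8 therefore carry over. So does Proposition 2, with $C$ depending on $\Delta$, since now $1/d\le\Delta B/N$. Two ingredients need replacing.

**The first block.** Take a planar path on $[0,B]$ with $\gamma^1(t)=t$. Let $\gamma^2$ have degree exactly $\Delta$ on each piece, with a derivative that jumps at every interior knot.

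In the proof of Lemma 6, the function $\xi^1\dot\gamma^a-\xi^a$ now changes sign at most $2\Delta B-1$ times. Level $2\Delta B+1$ forces it to vanish. So $\xi^a=0$ for $a\ge3$, and $\xi^2=\xi^1\dot\gamma^2$. Comparing degrees shows that $\xi^1$ is affine on each piece. It vanishes at the knots as before, so $\xi=0$.

This gives a $(B,\Delta dB,2\Delta B+1)$-block. The proof of Proposition 3 then gives $N_3=(1-o(1))\Delta dB_3$.

**The polygon.** Consider the continuous scalar splines with $\lceil(B+2)/\Delta\rceil$ pieces that vanish at both ends. They form a space of dimension at least $B+1$, on which $\int f\,dg$ is a skew form.

If $f$ lies in the kernel of this form, its orthogonal projection onto piecewise polynomials of degree below $\Delta$ is a single constant. On each piece, $f$ is that constant plus a multiple of the Legendre polynomial of degree $\Delta$. Continuity and $f(0)=0$ leave at most one free parameter. So the form has rank at least $B$.

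Choose $f_1,\dots,f_B$ in symplectic normal form. The closed path $\sum_if_iw_i$ has
$$\alpha(w)=\sum_{i\le B/2}[w_{2i-1},w_{2i}],$$
and $D\alpha(w)$ again has image $[Y,V]$. Use this path for $\beta(w)$ in Appendix B. The factor $B+2k$ in the final count becomes $\lceil(B+2)/\Delta\rceil+2k$.

Thus Propositions 1 and 3 hold with $\lambda/(\Delta d)$. The iteration in Appendix E applies to the ratio $\Delta d\,M_\Delta(d,k)/\lambda_k$, with thresholds depending on $\Delta$, and completes the proof. ∎
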